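# Stability Conditions for Remote State Estimation with Non-Communicating Gateways over Semi-Markov Fading Channels with Unbounded Holding Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study remote state estimation of multiple linear systems whose packets are forwarded by several gateways over a shared semi-Markov fading channel. Each gateway knows the current channel state, sends one packet per slot, and hears only its own acknowledgments, which may be lost but are never false. The interference may be of any form that never helps a transmission, and the holding periods may have any distribution with finite mean. We derive a spectral condition that is sufficient for mean-square stabilizability. It is also necessary, except in one boundary case that cannot occur for bounded, phase-type or Poisson holding periods. For one gateway with perfect acknowledgments and bounded holding periods, it is the condition of Liu, Quevedo, Vucetic and Li. For collision channels, we obtain closed forms and determine, to within one, how many equally good frequencies preserve the single-gateway threshold. For bounded holding periods, we also solve the case in which the channel state is known one slot late.

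**Index Terms.** Remote estimation, mean-square stability, semi-Markov processes, decentralized scheduling, multiple access.

## I. Introduction

Industrial monitoring systems increasingly send the states of many unstable plants over a few wireless frequencies. Moving machinery can block these links for long and irregular periods. A designer must first decide whether any transmission schedule keeps all estimation errors bounded.

For one sensor over a Markov fading channel, an exact answer was given in [3]. It was extended in [2] to multiple sensors and frequencies. The closest work to ours is that of Liu, Quevedo, Vucetic and Li [1], who considered a semi-Markov channel with known current state. Their main theorem says that a stabilizing schedule exists if and only if
$$\rho_{\max}^2\,\rho(\mathbf V^\star\tilde{\mathbf M})<1 .$$
Here $\rho(\cdot)$ is the spectral radius and $\rho_{\max}$ is its largest value among the plants. The diagonal matrix $\mathbf V^\star$ lists the smallest drop probability in each channel state, and $\tilde{\mathbf M}$ is the transition matrix of the cascaded state (channel quality, elapsed holding time).

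That theorem assumes bounded holding periods and a single gateway that learns the fate of every packet. Other results relax parts of this setting. Sufficient conditions for Kalman filtering over semi-Markov networks appear in [4], and [5] gives nearly matching necessary and sufficient conditions for a prescribed schedule. The best tail exponent of the age of information under central scheduling on memoryless channels was found in [6]. Without a central scheduler, [7] designs random access rules for i.i.d. fading that meet Lyapunov-type requirements. These works do not say when a stabilizing policy exists for separate gateways on a channel with memory.

The difficulty is that a gateway cannot tell which other gateways are still trying to deliver. One schedule must therefore serve every possible group of contenders. Under fading, different groups are endangered by different rare channel histories, so even time sharing with state-dependent fractions can fail (Section IV). Our contributions are as follows.

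- We give a stability condition for any number of gateways, lossy acknowledgments (ACKs), and holding periods that may be unbounded and may depend on the next state (Theorem 1). The gateways share the channel state and send one packet per slot, and interference must not help. The condition is sufficient, and it is necessary outside an explicit boundary case. The criterion of [1] is a special case.
- On collision channels, we reduce the condition to at most one inequality per gateway in two cases: perfect ACKs with one frequency or with packet repetition (Theorem 2), and single-sensor gateways without ACKs (Theorem 4). With $G$ gateways and perfect ACKs, $\lceil H_G\rceil+1$ equally good frequencies preserve the single-gateway threshold, where $H_G=1+\frac12+\dots+\frac1G$. Fewer than $H_G$ do not in general (Theorem 3).
- For bounded holding periods, we give a necessary and sufficient condition when the channel state is known one slot late (Theorem 5).

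Several ideas in the proofs are borrowed. Following a common schedule until one's own success is classical in conflict resolution [8], as is spreading attempts over all contention levels at a logarithmic cost [9]. We generate the schedule by the online gradient method of [10]. Its role resembles that of Lyapunov drift minimization in large-deviation scheduling of queues [11].

## II. System Model

There are $N$ independent processes, each with its own sensor:
$$\mathbf x_n(t+1)=\mathbf A_n\mathbf x_n(t)+\mathbf w_n(t),\qquad \mathbf y_n(t)=\mathbf C_n\mathbf x_n(t)+\mathbf z_n(t).\tag{1}$$
The noises are white and Gaussian, $\mathbf w_n$ has covariance $\mathbf W_n$, and $(\mathbf A_n,\mathbf W_n^{1/2})$ is stabilizable. Write $\rho_n=\rho(\mathbf A_n)$. A process with $\rho_n<1$ needs no packets, so we assume $\rho_n\ge1$ for all $n$.

The sensors are partitioned into nonempty sets $\mathcal N_g$, $g\in\mathcal G=\{1,\dots,G\}$. Those in $\mathcal N_g$ are reliably connected to gateway $g$. The gateways are slot-synchronized and may agree on a policy in advance, but they exchange no messages.

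### A. Local Estimation

As in [1], sensor $n$ runs a steady-state Kalman filter with error covariance $\bar{\mathbf P}_n$. Its packet in slot $t$ carries its current estimate.

### B. Semi-Markov Fading Channel

The state $h(t)\in\{1,\dots,\bar M\}$ describes all links at all frequencies. It is constant between the transition instants $0=t_0<t_1<\cdots$. Let $\Delta_l=t_{l+1}-t_l$. Given the history up to $t_l$,
$$\mathsf{Prob}[h(t_{l+1})=j,\ \Delta_l=\delta\mid h(t_l)=i]=\psi_{ij}(\delta),\qquad\delta\in\mathbb N.\tag{2}$$
Self-transitions are allowed. We assume that the chain $\{h(t_l)\}$ is irreducible and that each distribution $\psi_i=\sum_j\psi_{ij}$ has finite mean. Let $R_i\in[1,\infty]$ be the radius of convergence of $\sum_\delta\psi_i(\delta)z^\delta$.

**Assumption 1 (Known Current Channel State).** Every gateway knows $h(0),\dots,h(t)$ when it acts in slot $t$.

In each slot, gateway $g$ selects one sensor in $\mathcal N_g$ and a transmission *mode* from a finite set. A mode may specify frequencies or a power level, and one mode is silence. Let $\nu$ denote the joint action of all gateways.

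Set $\gamma_g=1$ if the packet of gateway $g$ is delivered and $a_g=1$ if the gateway hears an ACK. Both are zero otherwise. We require $a_g\le\gamma_g$, and $\gamma_g=0$ for a silent gateway. Given the whole channel path, any randomization of the policy and all earlier outcomes, the law of $(\gamma_g(t),a_g(t))_{g\in\mathcal G}$ depends only on $h(t)$ and the current modes. The channel and the outcomes are independent of the processes (1).

A *scenario* is a pair $\sigma=(\mathcal S,n)$, where $\mathcal S\subseteq\mathcal G$ contains the gateway of sensor $n$. Let $F_\sigma$ be the event that, in a given slot, no gateway in $\mathcal S$ hears an ACK and no packet of sensor $n$ is delivered. Let $\nu^{\mathcal S}$ be $\nu$ with the gateways outside $\mathcal S$ silenced.

**Assumption 2 (Interference Does Not Help).** For all $i$, $\nu$ and $\sigma=(\mathcal S,n)$,
$$\mathsf{Prob}[F_\sigma\mid i,\nu]\ \ge\ \mathsf{Prob}[F_\sigma\mid i,\nu^{\mathcal S}]\ \triangleq\ q_\sigma(i,\nu).\tag{3}$$

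This holds whenever additional transmitters can only destroy packets and ACKs. Link qualities may differ between gateways.

Our main example is the *collision channel* with $M$ frequencies. In state $i$, frequency $m$ is erased with probability $d_{i,m}$, independently of the others. A packet is delivered if and only if it is alone on some unerased frequency. *Without repetition*, a packet uses at most one frequency, as in [1]. *With repetition*, it may use any set of them.

We write $d_{i,(1)}\le d_{i,(2)}\le\cdots$ for the sorted drop probabilities, with $d_{i,(m)}=1$ for $m>M$, and put $\mathbf d_{(m)}=(d_{i,(m)})_i$. Products and powers of vectors are entrywise, and $0^0=1$.

### C. Remote Estimation

The age of information satisfies $\phi_n(0)=1$. It is reset to $\phi_n(t+1)=1$ if a packet of sensor $n$ is delivered in slot $t$, and otherwise grows by one. The remote mean-square error is $c_n(\phi_n(t))$, where [1]
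$$c_n(k)=\operatorname{Tr}\big(\mathbf A_n^k\bar{\mathbf P}_n(\mathbf A_n^k)^\top\big)+\sum_{j=0}^{k-1}\operatorname{Tr}\big(\mathbf A_n^j\mathbf W_n(\mathbf A_n^j)^\top\big).\tag{4}$$
We use the average cost in its expected form, as in [2].

**Definition 1.** A policy *stabilizes* the system if
$$J\triangleq\sum_{n=1}^N\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathsf E[c_n(\phi_n(t))]<\infty .$$

**Lemma 1.** There is $\eta>0$, and for each $\epsilon>0$ a constant $C_\epsilon$, such that for all $n$ and $k$,
$$\eta\sum_{j=0}^{k-1}\rho_n^{2j}\le c_n(k)\le C_\epsilon(\rho_n^2+\epsilon)^k.\tag{5}$$

*Proof.* Let $\mathbf e$ be a unit left eigenvector of $\mathbf A_n$ for an eigenvalue of modulus $\rho_n$. The $j$th summand in (4) is at least $\rho_n^{2j}\mathbf e^*\mathbf W_n\mathbf e$, and $\mathbf e^*\mathbf W_n\mathbf e>0$ by stabilizability. The upper bound follows from Gelfand's formula. ∎

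### D. Transmission Scheduling Policy

We admit all policies of the form
$$\nu_g(t)=\pi_{g,t}\big(h(0),\dots,h(t);\ a_g(0),\dots,a_g(t-1);\ \omega\big),\tag{6}$$
where $\omega$ is an independent random seed that the gateways may share. A gateway cannot tell whether a missing ACK was caused by fading, by a collision, or by loss of the ACK.

## III. Stability Conditions

Unbounded holding periods leave no finite cascaded chain to work with, so we use the generating function of the kernel (2). For $\mathbf v\in[0,\infty)^{\bar M}$, define
$$[\boldsymbol\Psi(\mathbf v)]_{i,j}=\sum_{\delta\ge1}\psi_{ij}(\delta)v_i^\delta,\qquad \lambda(\mathbf v)=\inf\{z>0:\rho(\boldsymbol\Psi(\mathbf v/z))<1\}.\tag{7}$$
A matrix with an infinite entry is given spectral radius $\infty$.

Let $\mathcal P$ be the simplex of probability vectors $\mu=(\mu_\sigma)$ on the scenarios. Define
$$f(i,\nu,\mu)=\prod_{\sigma=(\mathcal S,n)}\big(\rho_n^2\,q_\sigma(i,\nu)\big)^{\mu_\sigma},\qquad b_i(\mu)=\min_\nu f(i,\nu,\mu),\tag{8}$$
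and let $\mathbf b(\mu)=(b_i(\mu))_i$.

Call state $i$ *exceptional* if $\sup_\mu b_i(\mu)=R_i$ and $\sum_\delta\psi_i(\delta)R_i^\delta<\infty$. This is impossible when the generating function of $\psi_i$ is entire or rational, which covers bounded, Poisson and phase-type holding periods. For any other law it requires an exact equality between parameters.

**Theorem 1.** Under Assumptions 1 and 2, the system of Section II can be stabilized if
$$\lambda(\mathbf b(\mu))<1\quad\text{for every }\mu\in\mathcal P.\tag{9}$$
In that case a deterministic policy achieves $\sup_t\mathsf E[c_n(\phi_n(t))]<\infty$ for all $n$. If no state is exceptional, then (9) is also necessary.

**Remark 1 (The criterion of [1]).** Take $G=1$, the collision channel without repetition, and perfect ACKs. Then (9) reads
$$\rho_{\max}^2\,\lambda(\mathbf d_{(1)})<1.\tag{10}$$
If $h$ is the cascaded state of [1], all holding periods equal one and $\boldsymbol\Psi(\mathbf v)=\operatorname{diag}(\mathbf v)\tilde{\mathbf M}$. Hence $\lambda(\mathbf d_{(1)})=\rho(\mathbf V^\star\tilde{\mathbf M})$.

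The gateway of [1] may send $M$ different packets per slot, but this does not move the threshold. Whatever is sent, the most unstable process receives no update in slot $t$ with conditional probability at least $d_{h(t),(1)}$. So (12) below holds with $f$ replaced by $\rho_{\max}^2d_{h(t),(1)}$, and the rest of the necessity proof applies.

**Remark 2 (Exceptional states).** In the excluded case, the spectral radii of the plants do not determine stability. Let $N=1$ and $\mathbf W_1\succ0$, and let single loss-free slots alternate with total outages whose lengths have law proportional to $\delta^{-5}$. An outage of length $\Delta$ costs on the order of $\Delta^2$ for an integrator and $\Delta^4$ for a double integrator. Only the first can be stabilized, although both have $\rho_1=1$.

Both parts of the proof use the next lemma. Its log-convexity statement is the semi-Markov form of Kingman's inequality [12].

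**Lemma 2.** Let $U_i(\mathbf v)=\sum_{k\ge0}\mathsf E\big[\prod_{t=0}^{k-1}v_{h(t)}\mid h(0)=i\big]$.

(a) All $U_i(\mathbf v)$ are finite if and only if $\rho(\boldsymbol\Psi(\mathbf v))<1$.

(b) The function $\lambda$ is nondecreasing, positively homogeneous and upper semicontinuous, with $\lambda(\mathbf 1)=1$. For $\alpha\in[0,1]$, we have $\lambda(\mathbf v^\alpha\mathbf u^{1-\alpha})\le\lambda(\mathbf v)^\alpha\lambda(\mathbf u)^{1-\alpha}$.

(c) If $\lambda(\mathbf v)<1$, then $\rho(\boldsymbol\Psi(\mathbf v))<1$. The converse holds if $v_i<R_i$ for all $i$.

*Proof.* Splitting according to the holding period that contains slot $k$ gives
$$\mathbf U(\mathbf v)=\sum_{l\ge0}\boldsymbol\Psi(\mathbf v)^l\,\mathbf y,\qquad y_i=\sum_\delta\psi_i(\delta)\sum_{k=0}^{\delta-1}v_i^k\ge1 .$$
The number $y_i$ is finite exactly when row $i$ of $\boldsymbol\Psi(\mathbf v)$ is. Indeed, for $v_i\le1$ both are finite because $\psi_i$ has finite mean, and for $v_i>1$ one sums the geometric series. This proves (a).

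Monotonicity, homogeneity, $\lambda(\mathbf 1)=1$ and the first claim of (c) follow from (7). The function $\rho(\boldsymbol\Psi(\cdot))$ is continuous on $\prod_i[0,R_i)$, which gives the converse in (c). If $\lambda(\mathbf v)<z$, then $\rho(\boldsymbol\Psi(\mathbf v/z))<1$ and $v_i/z<R_i$ for all $i$. By the same continuity, $\lambda\le z$ near $\mathbf v$, so $\lambda$ is upper semicontinuous.

Finally, the arithmetic–geometric mean inequality gives $U_i(\mathbf v^\alpha\mathbf u^{1-\alpha})\le\alpha U_i(\mathbf v)+(1-\alpha)U_i(\mathbf u)$. Apply this to $\mathbf v/z$ and $\mathbf u/z'$, with $z>\lambda(\mathbf v)$ and $z'>\lambda(\mathbf u)$, and use (a). ∎

### Proof of Necessity

Fix a stabilizing policy and $\mu\in\mathcal P$. We construct virtual actions, bound the cost in terms of them, and then derive (9).

*1) Policy construction.* For $t\ge s$, let $\hat\nu^s(t)$ be the joint action that (6) would produce if the ACKs before slot $s$ were the actual ones and no ACK were heard in slots $s,\dots,t-1$. It is measurable with respect to the $\sigma$-field $\mathcal O_s$ generated by the whole channel path, $\omega$, and the outcomes before slot $s$.

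Fix $\sigma=(\mathcal S,n)$. If $F_\sigma$ has occurred in slots $s,\dots,t-1$, then every gateway in $\mathcal S$ takes its virtual action in slot $t$. By (3), $F_\sigma$ then occurs again with conditional probability at least $q_\sigma(h(t),\hat\nu^s(t))$, whatever the other gateways do. By induction on $T\ge s$,
$$\mathsf{Prob}[F_\sigma\text{ occurs in slots }s,\dots,T-1\mid\mathcal O_s]\ge\prod_{t=s}^{T-1}q_\sigma(h(t),\hat\nu^s(t)).\tag{11}$$
The virtual actions are the same for all scenarios.

*2) Analysis of the average cost.* The event in (11) implies $\phi_n(T)>T-s$. By (5), $\mathsf E[c_n(\phi_n(T))]\ge\eta\sum_k\rho_n^{2k}\,\mathsf{Prob}[\phi_n(T)>k]$. Hence, for every $\sigma=(\mathcal S,n)$,
$$\sum_{n'=1}^N\mathsf E[c_{n'}(\phi_{n'}(T))]\ge\eta\sum_{s=0}^T\mathsf E\prod_{t=s}^{T-1}\rho_n^2\,q_\sigma(h(t),\hat\nu^s(t)).$$
Average these inequalities with weights $\mu_\sigma$, and apply the arithmetic–geometric mean inequality inside each expectation. Then average over $T$, keeping only the terms with $T-s\le Q$. For every $Q\in\mathbb N$, this gives
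$$J\ge\eta\liminf_{T\to\infty}\frac1T\sum_{s=1}^T\mathsf E\sum_{k=0}^{Q}\ \prod_{t=s}^{s+k-1}f(h(t),\hat\nu^s(t),\mu).\tag{12}$$

*3) The necessary condition.* Bound $f$ below by $b_{h(t)}(\mu)$, and keep only the event that a holding period in state $i$ starts in slot $s$. By the elementary renewal theorem, the probabilities of these events have a positive Cesàro limit $p_i$. The channel regenerates at such a slot, so letting $Q\to\infty$ yields $J\ge\eta\,p_i\,U_i(\mathbf b(\mu))$.

By Lemma 2(a), $\rho(\boldsymbol\Psi(\mathbf b(\mu)))<1$ for every $\mu$. In particular $b_i(\mu)\le R_i$ for all $i$ and $\mu$, and equality would make state $i$ exceptional. Lemma 2(c) now gives (9). ∎

### Proof of Sufficiency

*1) Policy construction.* For $\epsilon\in(0,1)$ and $\sigma=(\mathcal S,n)$, put
$$\ell_\sigma(i,\nu)=\ln\big(\rho_n^2\max\{q_\sigma(i,\nu),\epsilon\}\big),\qquad f^\epsilon(i,\nu,\mu)=(1+\epsilon)\,e^{\langle\mu,\ell(i,\nu)\rangle},$$
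and let $b_i^\epsilon(\mu)=\min_\nu f^\epsilon(i,\nu,\mu)$. The vector $\mathbf b^\epsilon(\mu)$ is continuous in $\mu$ and decreases to $\mathbf b(\mu)$ as $\epsilon\downarrow0$. By Lemma 2(b) and (9), the sets $\{\mu:\lambda(\mathbf b^\epsilon(\mu))<1\}$ form a nested open cover of $\mathcal P$. By compactness and Lemma 2(c), we can fix $\epsilon$ such that
$$\rho(\boldsymbol\Psi(\mathbf b^\epsilon(\mu)))<1\quad\text{for all }\mu\in\mathcal P.\tag{13}$$

Let $B=\max_{i,\nu}\|\ell(i,\nu)\|$, let $\Pi$ be the Euclidean projection onto $\mathcal P$, and let $\theta>0$. Starting from an agreed $\mu(0)$, every gateway computes the *reference schedule*
$$\nu(t)\in\arg\min_\nu f^\epsilon(h(t),\nu,\mu(t)),\qquad\mu(t+1)=\Pi\big(\mu(t)+\theta\,\ell(t)\big),\tag{14}$$
where $\ell(t)=\ell(h(t),\nu(t))$ and ties are broken by a fixed rule. This recursion uses only the channel states, so all gateways obtain the same result.

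Time is divided into frames of $L$ slots. At the start of a frame, each gateway lists all its sensors. It removes a sensor from the list when a packet of that sensor is acknowledged. In each slot it acts as follows.

- If its list is empty, it is silent.
- Otherwise it is *active* and uses the mode prescribed by $\nu(t)$. It sends the packet of the prescribed sensor if that sensor is still listed, and that of the first listed sensor if not.

*2) Analysis of the reference schedule.* Let $\mathbf e_\sigma$ be a vertex of $\mathcal P$. Since $\Pi$ is nonexpansive, $\|\mu(t+1)-\mu(t)\|\le\theta B$ and
$$\|\mu(t+1)-\mathbf e_\sigma\|^2\le\|\mu(t)-\mathbf e_\sigma\|^2+2\theta\langle\mu(t)-\mathbf e_\sigma,\ell(t)\rangle+\theta^2B^2 .$$
The simplex has squared diameter at most $2$. Summing over any interval $I$ of slots therefore gives the regret bound of [10]:
$$\sum_{t\in I}\ell_\sigma(t)\le\sum_{t\in I}\langle\mu(t),\ell(t)\rangle+\frac1\theta+\frac{\theta B^2}{2}|I|.\tag{15}$$

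Condition (13) concerns constant weights. The next lemma covers the weights $\mu(t)$, which depend on the channel and may cross the whole simplex during one long holding period.

**Lemma 3.** Let $Y(s,T)=\prod_{t=s}^{T-1}f^\epsilon(h(t),\nu(t),\mu(t))$. There are $\theta_0>0$ and $C<\infty$ such that, for $\theta\le\theta_0$,
$$\mathsf E[Y(s,T)]\le C\quad\text{for all }0\le s\le T.\tag{16}$$

*Proof.* By (14), the factors of $Y$ are $b^\epsilon_{h(t)}(\mu(t))$. Let $z_i=\max\{1,\max_\mu b_i^\epsilon(\mu)\}$. The inner maximum is attained, so (13) gives $\sum_\delta\psi_i(\delta)z_i^\delta<\infty$. Using the finite mean when $z_i=1$, we get
$$C_1\triangleq\sum_i\sum_\delta\psi_i(\delta)\sum_{k=1}^\delta z_i^k<\infty .$$
By dominated convergence, $\boldsymbol\Psi(\mathbf b^\epsilon(\mu))$ is continuous in $\mu$. So is
$$\boldsymbol\xi(\mu)=\big(\mathbf I-\boldsymbol\Psi(\mathbf b^\epsilon(\mu))\big)^{-1}\mathbf 1 .$$
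Its entries lie in some interval $[1,\bar\xi]$, and $\boldsymbol\Psi(\mathbf b^\epsilon(\mu))\boldsymbol\xi(\mu)=\boldsymbol\xi(\mu)-\mathbf 1$.

Choose $\delta_0$ such that $\bar\xi\sum_{\delta>\delta_0}\psi_i(\delta)z_i^\delta\le\frac14$ for all $i$. By uniform continuity, there is $\theta_0$ such that
$$\xi_j(\mu^{\delta})\prod_{k=0}^{\delta-1}b_i^\epsilon(\mu^{k})\le\xi_j(\mu^{0})\,\big(b_i^\epsilon(\mu^{0})\big)^\delta+\tfrac14$$
for all $i,j$, all $\delta\le\delta_0$, and all sequences $\mu^0,\dots,\mu^\delta$ in $\mathcal P$ with steps of length at most $\theta_0B$.

Let $\mathcal F_l$ be the channel history up to the $l$th transition, and put $X_l=\xi_{h(t_l)}(\mu(t_l))$. Treating $\Delta_l\le\delta_0$ and $\Delta_l>\delta_0$ separately gives
$$\mathsf E[Y(t_l,t_{l+1})X_{l+1}\mid\mathcal F_l]\le X_l-1+\tfrac14+\tfrac14=X_l-\tfrac12.\tag{17}$$
Let $l'$ be the first index with $t_{l'}>s$, which is a stopping time. Multiplying (17) by $Y(t_{l'},t_l)$ and telescoping over $l\ge l'$ yields
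$$\mathsf E\Big[\sum_{l\ge l'}Y(t_{l'},t_l)\ \Big|\ \mathcal F_{l'}\Big]\le2\bar\xi .$$
On every path,
$$Y(s,T)\le z_{h(s)}^{\,t_{l'}-s}\Big(1+\sum_{l\ge l'}Y(t_{l'},t_l)\,z_{h(t_l)}^{\Delta_l}\Big).$$
Given $\mathcal F_{l'}$, the bracket has mean at most $1+2\bar\xi C_1$. For the first factor, split according to the state $i$ and the starting slot $s-k$ of the holding period containing $s$. Bounding the probability of such a start by one gives
$$\mathsf E\big[z_{h(s)}^{\,t_{l'}-s}\big]\le\sum_i\sum_{k\ge0}\sum_{\delta>k}\psi_i(\delta)z_i^{\delta-k}=C_1 .$$
Thus (16) holds with $C=C_1(1+2\bar\xi C_1)$. ∎

*3) Analysis of the average cost.* Fix a sensor $n$ and $j$ consecutive frames, occupying slots $s,\dots,T-1$. We bound the probability that no packet of sensor $n$ is delivered in them.

Gateway $g$ hears at most $|\mathcal N_g|$ ACKs per frame. So there are at most $(L+1)^{Nj}$ possible ACK patterns, each with at most $Nj$ slots containing an ACK. A pattern determines the set $\mathcal S(t)$ of active gateways. If sensor $n$ is not delivered, it stays listed, and $\sigma(t)=(\mathcal S(t),n)$ is a scenario. Since $\mathcal S(t)$ only shrinks within a frame, the $j$ frames split into at most $Gj$ intervals on which $\sigma(t)$ is constant.

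Condition on the channel path and fix a pattern. In a slot without ACKs, $F_{\sigma(t)}$ must occur. The gateways outside $\mathcal S(t)$ are silent, those inside use their reference modes, and sensor $n$ is sent whenever $\nu(t)$ prescribes it. Given the past, $F_{\sigma(t)}$ therefore has probability at most $q_{\sigma(t)}(h(t),\nu(t))$. In the remaining slots we use $1\le\epsilon^{-1}\max\{q_{\sigma(t)},\epsilon\}$. The probability of the pattern together with non-delivery is thus at most
$$\epsilon^{-Nj}\rho_n^{-2jL}\exp\sum_{t=s}^{T-1}\ell_{\sigma(t)}(t)\ \le\ \epsilon^{-Nj}\rho_n^{-2jL}\,e^{Gj/\theta}\Big(\frac{e^{\theta B^2/2}}{1+\epsilon}\Big)^{jL}Y(s,T),$$
where (15) was applied on each interval.

Sum over the patterns and use (16). The probability of non-delivery is at most $C(\beta/\rho_n^2)^{jL}$, where
$$\beta=\frac{e^{\theta B^2/2}}{1+\epsilon}\,\Big((L+1)^N\epsilon^{-N}e^{G/\theta}\Big)^{1/L}.$$
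Choose $\theta\le\theta_0$ with $e^{\theta B^2/2}<1+\epsilon$, and then $L$ with $\beta<1$. Any $k$ consecutive slots contain at least $k/L-2$ whole frames. Hence $\mathsf{Prob}[\phi_n(t)>k]\le C'(\beta/\rho_n^2)^k$ for all $t$ and $k$, with a constant $C'$. The upper bound in (5) gives $\sup_t\mathsf E[c_n(\phi_n(t))]<\infty$. ∎

**Remark 3.** The necessity proof conditions on the whole channel path. It therefore also applies to gateways that can predict the channel states perfectly.

If all $q_\sigma(i,\nu)$ are positive, (9) is a finite test. The simplex splits into finitely many polytopes on which every $\ln b_i$ is affine, and by Lemma 2(b) it suffices to check their vertices.

### Collision Channels

Let $r_g=\max_{n\in\mathcal N_g}\rho_n^2$, and number the gateways so that $r_1\ge\dots\ge r_G$. Let $H_k=\sum_{g=1}^k1/g$, with $H_0=0$.

With perfect ACKs, $q_{(\mathcal S,n)}$ does not depend on $n$, so only the most unstable sensor served by $\mathcal S$ matters in (9). We may then regard $\mu$ as a distribution on nonempty sets $\mathcal S$. If $\mathcal B_m$ is the set of gateways that use frequency $m$ under $\nu$, then
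$$f(i,\nu,\mu)=r(\mu)\prod_{m=1}^Md_{i,m}^{\,x_\mu(\mathcal B_m)},\tag{18}$$
where
$$r(\mu)=\prod_{\mathcal S}r_{\min\mathcal S}^{\mu_{\mathcal S}},\qquad x_\mu(\mathcal B)=\mu\{\mathcal S:|\mathcal S\cap\mathcal B|=1\}.$$

**Theorem 2.** Consider the collision channel with perfect ACKs, and suppose that $M=1$ or that repetition is allowed. Let $\mathbf D=\mathbf d_{(1)}\cdots\mathbf d_{(M)}$. Then (9) is equivalent to
$$\Big(\prod_{g=1}^kr_g^{1/g}\Big)^{1/H_k}\lambda\big(\mathbf D^{1/H_k}\big)<1,\qquad k=1,\dots,G.\tag{19}$$

*Proof.* The sets $\mathcal B_m$ can be chosen independently of each other. So $\mathbf b(\mu)=r(\mu)\mathbf D^{\kappa(\mu)}$, where $\kappa(\mu)=\max_{\mathcal B}x_\mu(\mathcal B)$.

On the nonempty subsets of $\{1,\dots,k\}$, consider the normalized Shapley weights
$$\mu^{(k)}_{\mathcal S}=\frac1{H_k}\int_0^1p^{|\mathcal S|-1}(1-p)^{k-|\mathcal S|}\,dp .$$
For $g\le k$, the sets with minimum $g$ have total mass $H_k^{-1}\int_0^1(1-p)^{g-1}dp=1/(gH_k)$. In particular, $\mu^{(k)}$ is a probability distribution. If $\mathcal B$ has $s\ge1$ elements in $\{1,\dots,k\}$, then
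$$x_{\mu^{(k)}}(\mathcal B)=\frac1{H_k}\int_0^1s(1-p)^{s-1}dp=\frac1{H_k},\tag{20}$$
and otherwise $x_{\mu^{(k)}}(\mathcal B)=0$. Hence (9) at $\mu^{(k)}$ is the $k$th inequality in (19).

Conversely, assume (19), fix $\mu$, and write $\kappa=\kappa(\mu)$. Draw $\mathcal B$ from $\mu^{(k)}$, and use (20) with the roles of the two sets exchanged. This gives $\kappa\ge\mu\{\min\mathcal S\le k\}/H_k$, and in particular $\kappa\in[1/H_G,1]$. With $r_{G+1}=1$,
$$\ln r(\mu)=\sum_{k=1}^G\mu\{\min\mathcal S\le k\}\ln\frac{r_k}{r_{k+1}}\le\sum_{k=1}^G\min\{1,H_k\kappa\}\ln\frac{r_k}{r_{k+1}}\triangleq\Phi(\kappa).$$
Summation by parts gives $\Phi(1/H_k)=H_k^{-1}\sum_{g\le k}(\ln r_g)/g$. So (19) says that $e^{\Phi(x)}\lambda(\mathbf D^x)<1$ at every point $x=1/H_k$. Between consecutive such points $\Phi$ is affine, and $\lambda(\mathbf D^x)$ is log-convex by Lemma 2(b). The inequality therefore holds at $x=\kappa$, which proves (9). ∎

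We next ask how many frequencies compensate for the lack of a central scheduler when packets are not repeated.

**Theorem 3.** Consider the collision channel without repetition and with perfect ACKs, and let $K=\lceil H_G\rceil+1$. The system can be stabilized if
$$\rho_{\max}^2\,\lambda\big((\mathbf d_{(1)}\cdots\mathbf d_{(K)})^{1/K}\big)<1.\tag{21}$$
Suppose further that the frequencies are equally good, so that $d_{i,m}=d_i$ for all $m$.

(a) If $M\ge K$, the single-gateway condition (10) is sufficient. It is also necessary if no state is exceptional.

(b) If $M<H_G$, the holding periods are bounded, and all $d_i\in(0,1)$, then there are plants that satisfy (10) and cannot be stabilized.

The cycles of a random permutation have the isolation property in the next lemma, but there may be up to $G$ of them. We start from the same mean block counts and control the number of blocks by systematic sampling.

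**Lemma 4.** There is a random partition of $\mathcal G$ into at most $K$ blocks with the following property. For every nonempty $\mathcal S$, the expected number of blocks that meet $\mathcal S$ in exactly one element is at least one.

*Proof.* We choose the block sizes first and then fill the blocks uniformly at random. Fix $\mathcal S$. Let $p(k)$ be the probability that the first member of $\mathcal S$ in a random ordering of $\mathcal G$ is in position $k$. Then $p$ is nonincreasing and $\sum_{k=1}^Gp(k)=1$. By exchangeability, a block of size $k$ meets $\mathcal S$ exactly once with probability $kp(k)$. Call this the *score* of the block. An empty block has score zero.

Put $k(x)=k$ for $H_{k-1}\le x<H_k$, and $k(x)=0$ for $x<0$. The function $\Lambda(x)=\sum_{j\ge0}k(x-j)$ is nondecreasing. Let $X$ be uniform on $[H_G-1,H_G)$, and take the provisional sizes $k(X-j)$, $j\ge0$. At most $\lceil H_G\rceil$ of them are nonzero, and each size $k\le G$ occurs $1/k$ times on average. Thus $\mathsf E[\Lambda(X)]=G$, and the expected total score is one.

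Let $k_0=G-\Lambda(H_G-1)$. We have $\Lambda(X-1)\le\Lambda(H_G-1)\le\Lambda(X)$ and $\Lambda(H_G-1)\ge1$, so $0\le k_0<G$. Adjust the sizes to sum to $G$ as follows.

- If $\Lambda(X)<G$, add a block of size $G-\Lambda(X)\le k_0$. The score rises by at least $(G-\Lambda(X))\,p(k_0+1)$.
- If $\Lambda(X)>G$, shrink the block of size $k=k(X)$ to size $k'=G-\Lambda(X-1)$. Here $k>k'\ge k_0$. The score falls by at most $(k-k')p(k)\le(\Lambda(X)-G)\,p(k_0+1)$.

The change in score is always at least $(G-\Lambda(X))\,p(k_0+1)$, which has mean zero. The construction does not depend on $\mathcal S$. ∎

*Proof of Theorem 3.* Pad the partition with empty blocks, and label the blocks $\mathcal B_1,\dots,\mathcal B_K$ in random order. Then $\mathsf E[x_\mu(\mathcal B_m)]\ge1/K$ for all $m$ and $\mu$. In state $i$, assign $\mathcal B_m$ to the $m$th best frequency, or silence it if $m>M$. A minimum is at most a weighted geometric mean, so (18) gives
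$$b_i(\mu)\le\rho_{\max}^2\prod_{m=1}^Kd_{i,(m)}^{1/K}.$$
Thus (21) implies (9). In case (a), conditions (21) and (10) coincide, and (10) is (9) at the point mass on $\mathcal S=\{1\}$.

For (b), let $x=M/H_G<1$ and $\mathbf d=(d_i)_i$. Since $\mathbf 1\ge\mathbf d^x\ge(\max_id_i)^{x-1}\mathbf d$, Lemma 2(b) gives $0<\lambda(\mathbf d)<\lambda(\mathbf d^x)\le1$. Plants with $\rho_n^2=1/\lambda(\mathbf d^x)$ for all $n$ satisfy (10) and violate (19) at $k=G$. By Theorems 1 and 2, they cannot be stabilized even with repetition. ∎

**Theorem 4.** Consider the collision channel without repetition, with one sensor per gateway and no ACKs ($a_g\equiv0$). Let $\rho_1\ge\dots\ge\rho_N$. Then (9) is equivalent to
$$(\rho_1\cdots\rho_k)^{2/k}\,\lambda\big((\mathbf d_{(1)}\cdots\mathbf d_{(k)})^{1/k}\big)<1,\qquad k=1,\dots,N.\tag{22}$$

*Proof.* Now $F_{(\mathcal S,n)}$ does not depend on $\mathcal S$, so (3) gives $q_{(\mathcal S,n)}\le q_{(\mathcal G,n)}$. It therefore suffices to consider weights $\mu_n$ on the scenarios $(\mathcal G,n)$. The minimum in (8) assigns the $m$th best frequency to the sensor with the $m$th largest weight. Sorting $\mu$ in decreasing order can then only increase $\mathbf b(\mu)$. For sorted $\mu$,
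$$\mathbf b(\mu)=\prod_{n=1}^N\big(\rho_n^2\,\mathbf d_{(n)}\big)^{\mu_n}.$$
A sorted $\mu$ is a convex combination of the uniform distributions on $\{1,\dots,k\}$. By Lemma 2(b) it suffices to check these, and they give (22). ∎

Without ACKs, all gateways have the same information and can act as one. So (22) is also the condition for the $M$-frequency gateway of [1] when its feedback is removed.

### Extension Scenario

We finally consider delayed channel information. Let $h$ be an irreducible Markov chain with transition matrix $\tilde{\mathbf M}$, started at time $-1$. This covers bounded holding periods through the cascaded state of [1].

**Assumption 3 (Known Previous Channel State).** In (6), the gateways know the channel states only up to $h(t-1)$.

A *selection* $\chi$ assigns a joint action $\chi_i$ to each state $i$. Define $[\mathbf E(\chi,\mu)]_{i,j}=[\tilde{\mathbf M}]_{i,j}\,f(j,\chi_i,\mu)$.

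**Theorem 5.** For this channel, under Assumptions 2 and 3, the system can be stabilized if and only if $\min_\chi\rho(\mathbf E(\chi,\mu))<1$ for every $\mu\in\mathcal P$.

*Proof.* We use multiplicative dynamic programming in the manner of [13]. Put $\boldsymbol\xi^0=\mathbf 1$ and
$$\xi_i^{Q+1}(\mu)=1+\min_\nu\sum_j[\tilde{\mathbf M}]_{i,j}\,f(j,\nu,\mu)\,\xi_j^Q(\mu).\tag{23}$$
This sequence increases to a limit $\boldsymbol\xi(\mu)$, which is at most $\sum_{k\ge0}\mathbf E(\chi,\mu)^k\mathbf 1$ for every $\chi$. If the limit is finite, it satisfies $\boldsymbol\xi=\mathbf 1+\mathbf E(\chi,\mu)\boldsymbol\xi$ for a minimizing $\chi$, which forces $\rho(\mathbf E(\chi,\mu))<1$. Thus $\boldsymbol\xi(\mu)$ is finite if and only if $\min_\chi\rho(\mathbf E(\chi,\mu))<1$.

*Necessity.* Inequality (12) still holds. Now $\hat\nu^s(t)$ depends only on $\omega$, the outcomes before slot $s$, and the channel up to slot $t-1$. Given these, $h(t)$ is distributed as row $h(t-1)$ of $\tilde{\mathbf M}$. By backward induction, the $s$th expectation in (12) is at least $\mathsf E[\xi^Q_{h(s-1)}(\mu)]$. Every state has positive long-run frequency, so $J<\infty$ makes $\boldsymbol\xi(\mu)$ finite.

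*Sufficiency.* By the covering argument used for (13), the condition persists with $f^\epsilon$ in place of $f$ for some $\epsilon>0$. Redefine $\mathbf E$ and $\boldsymbol\xi$ using $f^\epsilon$.

The function $\boldsymbol\xi$ is lower semicontinuous, being an increasing limit of continuous functions. If $\chi$ is minimizing at $\mu'$, then $(\mathbf I-\mathbf E(\chi,\mu))^{-1}\mathbf 1$ is a continuous upper bound on $\boldsymbol\xi(\mu)$ near $\mu'$, with equality at $\mu'$. So $\boldsymbol\xi$ is continuous, and hence uniformly continuous on $\mathcal P$.

Let $\nu(t)$ attain the minimum in the limiting form of (23) for $i=h(t-1)$ and $\mu=\mu(t)$. Update $\mu$ as in (14), so that $\mu(t)$ requires only the states up to $h(t-1)$. For small $\theta$, uniform continuity gives
$$\mathsf E\big[f^\epsilon(h(t),\nu(t),\mu(t))\,\xi_{h(t)}(\mu(t+1))\ \big|\ h(t'),\,t'<t\big]\le\xi_{h(t-1)}(\mu(t)).$$
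Iterating this proves (16) with $C=\max_{i,\mu}\xi_i(\mu)$. The frame protocol, inequality (15), and part 3 of the sufficiency proof apply unchanged. ∎

**Remark 4.** The delayed-information conditions of [1], [2] use $\lambda_\infty=\inf_L\lambda_L$, where $\lambda_L$ is the least $L$th root of the spectral radius of a product of $L$ failure matrices. For one gateway with perfect ACKs, Theorem 5 involves only $\lambda_1$. The two agree, because a periodic sequence of selections with $\rho_{\max}^2\lambda_L<1$ also bounds (23). The identity $\lambda_\infty=\lambda_1$ is an instance of a known property of matrix families whose rows are chosen independently [14].

## IV. Numerical Examples

Both examples use one frequency, perfect ACKs, and one sensor per gateway.

*Fixed time sharing can fail.* Let the drop probability be $1$ or $1/64$ with equal probability, independently over time. Then $\lambda(\mathbf D^x)=(1+64^{-x})/2$. For $\rho_1=1.4$ and $\rho_2=1.3$, the left sides of (19) are about $0.995$ and $0.991$, so the system can be stabilized.

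Now replace (14) by a fixed cyclic sequence of actions, advanced at each visit to the good state. Let $p_1$, $p_2$ and $p_{12}$ be the fractions given to gateway 1 alone, gateway 2 alone, and both. By (11), the gateways in $\mathcal S$ hear no ACK in the first $T$ slots with probability at least a constant times $((1+64^{-x_{\mathcal S}})/2)^T$, where
$$x_{\{1\}}=p_1+p_{12},\qquad x_{\{2\}}=p_2+p_{12},\qquad x_{\{1,2\}}=p_1+p_2 .$$
Stability would require $x_{\{1\}}>0.93$, $x_{\{1,2\}}>0.93$ and $x_{\{2\}}>0.40$. This is impossible, since the three numbers sum to at most $2$.

*Each inequality in (19) can be decisive.* Take the spectral radii $1.5$, $1.2$ and $1.1$ used in [1]. Let single slots with drop probability $d$ alternate with total outages whose lengths have law $(1-p)p^{\delta-1}$. Write $\bar r_k$ for the first factor in (19), so that $(\bar r_1,\bar r_2,\bar r_3)\approx(2.25,\,1.939,\,1.780)$. When $p\bar r_k<1$, the $k$th inequality becomes
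$$d<\Big(\frac{1-p\,\bar r_k}{(1-p)\,\bar r_k^2}\Big)^{H_k}.$$
The table lists these bounds, with the smallest in bold.

| $p$ | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| 0.30 | 0.0917 | 0.0634 | **0.0573** |
| 0.40 | 0.0329 | **0.0314** | 0.0315 |
| 0.42 | **0.0187** | 0.0248 | 0.0263 |

The column $k=1$ is the single-gateway threshold (10). In the first row, contention among all three gateways limits stability. In the last row, the outages are long enough that a central scheduler would not raise the threshold.

## V. Conclusions

We have extended the stability criterion of [1] to unbounded holding periods, lossy ACKs, and several single-packet gateways that share the channel state but not their feedback. Under Assumptions 1 and 2, the condition is exact whenever no channel state is exceptional. Three cases remain open: exceptional states, gateways that observe different parts of the channel state, and several gateways that each send distinct packets on several frequencies in one slot.
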